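# Dyadic Rates for Hitting Times and Probabilities of Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the speed of the recursive schemes that compute upper hitting probabilities and lower expected hitting times for finite imprecise Markov chains. For closed, convex sets of transition matrices with separately specified rows, the first scheme converges geometrically if and only if a homogeneous chain attains the upper hitting probabilities. When every set of rows is the intersection of a polytope and an ellipsoid, we determine all possible rates. Suppose that $k$ states outside the target have positive upper hitting probability. In each of them, the lower expected hitting time truncated at $n$ exceeds its linear term by an amount of order $n^{j/2^k}$, for an integer $0\le j<2^k$. The uniform error of the probability scheme either decays geometrically or has exact order $n^{-m/(2^k-m)}$, for an integer $1\le m\le 2^{k-1}$. All these exponents occur. In the non-geometric case, allowing only homogeneous chains replaces $n$ by $n/\log n$ in the order of the error. So the rate, unlike the limit, depends on the type of imprecise Markov chain.

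## 1. Introduction

An imprecise Markov chain describes a dynamical system whose transition probabilities are only known to lie in given sets [6]. Two basic inferences for such a model are the probability of ever reaching a set of states $A$, and the expected time that this takes. Both come with a lower and an upper bound.

The model can be read in several ways: as a set of homogeneous Markov chains, as a set of history-dependent processes, or game-theoretically. Krak, T'Joens and De Bock [10] proved that these three types give the same bounds, and obtained each bound as the limit of a recursive scheme. They also showed that three of the four bounds are attained by a homogeneous chain. A footnote records that the fourth, the upper hitting probability, need not be.

In this work we ask what that exception does to the schemes. *At which rates can the scheme for the upper hitting probability converge? And at which rates can the scheme for the lower expected hitting time diverge?*

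Our first result is that non-attainment is exactly what rules out geometric convergence (Theorem 7). Without further assumptions, every real exponent in $(0,1)$ then occurs as a growth rate of the truncated hitting time, already with three states.

Our main result concerns ellipsoidal sets of rows, a standard model in robust control [11]; we allow them to be cut by arbitrary linear constraints. Here the rates are rigid. If $k$ states outside $A$ can reach $A$, then the growth exponents are integer multiples of $2^{-k}$, and every such multiple in $[0,1)$ occurs. The same analysis gives the complete list of rates for the upper hitting probability in the supremum norm. Whenever that rate is not geometric, homogeneous chains are slower by exactly a logarithmic factor in time (Theorems 10 and 11).

The closest work on imprecise Markov chains is by Sangalli, Quaeghebeur and Krak [13]. They give a three-state example with upper hitting probability one and infinite lower expected hitting time, but do not consider rates. Algorithms for the limits themselves are studied in [9, 12]. In decision theory, Bather [1] already showed that methods for finitely many transition matrices can fail for infinite families.

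Two other lines of work give partial information about exponents. The Puiseux series method of Bewley and Kohlberg [4], see also [5], yields rational exponents for semialgebraic data, without saying which ones occur. Error bounds for quadratic and semidefinite systems [14, 15] involve exponents $2^{-d}$, but they are one-sided. Neither explains why only dyadic exponents appear here. Indeed, second-order cone constraints in general can express every rational power [2].

We borrow three ideas. Our penalised system is a stochastic shortest path problem [3]. Sorting states by value goes back at least to Gimbert and Horn [7]. Slowing a scheme down by nesting is familiar from [14] and from concurrent reachability games [8]. The longer proofs are collected in the appendices.

## 2. Preliminaries

Let $\mathcal X$ be a finite set of states. For a probability mass function $q$ on $\mathcal X$, we write $qf:=\sum_y q(y)f(y)$ and $q(B):=\sum_{y\in B}q(y)$. The indicator of $B$ is $\mathbb I_B$, and $\|\cdot\|$ is the supremum norm. We write $f\asymp g$ if $f/g$ lies between two positive constants for all large $n$, or for all small $\delta>0$. These constants may depend on the model.

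### 2.1. Imprecise Markov Chains

Throughout, $\mathcal T$ is a non-empty, closed and convex set of transition matrices with separately specified rows. That is, $\mathcal T$ is the product of its sets of rows $\mathcal T_x$, $x\in\mathcal X$. Its lower and upper transition operators are
$$[\underline Tf](x):=\min_{q\in\mathcal T_x}qf,\qquad [\overline Tf](x):=\max_{q\in\mathcal T_x}qf .$$

The set $\mathcal P^{\mathrm H}_{\mathcal T}$ consists of the homogeneous chains with transition matrix in $\mathcal T$. The set $\mathcal P^{\mathrm I}_{\mathcal T}$ consists of all processes whose next-state distribution, after any history ending in $x$, lies in $\mathcal T_x$. For the game-theoretic type we refer to [10].

We call $\mathcal T$ **ellipsoidal** if every $\mathcal T_x$ is the intersection of a polytope of probability mass functions with a solid ellipsoid in $\mathbb R^{\mathcal X}$. This includes polytopes. We only impose this condition in Section 4.

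### 2.2. Hitting Times and Probabilities

Fix a non-empty set $A\subset\mathcal X$, and let $H_A$ be its hitting time. Let $\overline p(x)$ be the upper probability of $H_A<\infty$, and $\underline h(x)$ the lower expectation of $H_A$, when starting in $x$. The two schemes are
$$\overline p^{(0)}:=\mathbb I_A,\qquad \overline p^{(n+1)}:=\mathbb I_A+\mathbb I_{A^c}\cdot\overline T\,\overline p^{(n)},$$
$$\underline h^{(0)}:=\mathbb I_{A^c},\qquad \underline h^{(n+1)}:=\mathbb I_{A^c}+\mathbb I_{A^c}\cdot\underline T\,\underline h^{(n)}.$$

**Lemma 1** ([10, Section 3]). *The functions $\overline p$ and $\underline h$ are the same for the three types of imprecise Markov chain. The sequences $\overline p^{(n)}$ and $\underline h^{(n)}$ are non-decreasing and converge to them. Moreover, $\overline p=\mathbb I_A+\mathbb I_{A^c}\cdot\overline T\,\overline p$.*

The iterate $\overline p^{(n)}$ is the upper probability of $H_A\le n$, and $\underline h^{(n)}$ is the lower expectation of $\min\{H_A,n+1\}$. This is shown in [10] for the game-theoretic type, and holds for $\mathcal P^{\mathrm I}_{\mathcal T}$ by backward induction. We study the *error* and the *excess*
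$$e_n:=\overline p-\overline p^{(n)},\qquad d_n:=\underline h^{(n)}-(n+1)(1-\overline p),$$
as well as the *homogeneous error*
$$e^{\mathrm H}_n(x):=\overline p(x)-\sup_{P\in\mathcal P^{\mathrm H}_{\mathcal T}}P(H_A\le n\mid X_0=x).$$
Where $\overline p(x)=1$, the excess is simply $\underline h^{(n)}(x)$.

### 2.3. Live States and Regret

Call $x$ *live* if $x\notin A$ and $\overline p(x)>0$. Let $L$ be the set of live states and $k:=|L|$. We assume that $k\ge1$, and put $c_0:=\min_{x\in L}\overline p(x)$. Functions on $L$ are extended by zero to $\mathcal X$, and inequalities between them are read on $L$.

The *regret* of a row $q\in\mathcal T_x$ at a live state $x$ is
$$r_x(q):=\overline p(x)-q\overline p .$$
By Lemma 1 it lies in $[0,1]$ and vanishes for some $q$. For $u:L\to\mathbb R$, define
$$[\Phi u](x):=\min_{q\in\mathcal T_x}\bigl(r_x(q)+qu\bigr).$$
The operator $\Phi$ is monotone and continuous, and $\Phi0=0$. For constants $c\ge0$ and $\lambda\in[0,1]$,
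$$\Phi(u-c)\ge\Phi u-c\qquad\text{and}\qquad\Phi(\lambda u)\ge\lambda\Phi u. \tag{1}$$

For $T\in\mathcal T$, let $S_T$ be the restriction of $T$ to $L\times L$, and let $r_T(x):=r_x(T(x,\cdot))$. Then $\Phi u\le r_T+S_Tu$. Because the rows are separately specified, equality holds for some $T$, which depends on $u$.

**Lemma 2.** *The functions $e_n$, $d_n$ and $e_n^{\mathrm H}$ vanish outside $L$. On $L$ we have $e_0=d_0=\overline p$ and*
$$e_{n+1}=\Phi e_n,\qquad d_{n+1}=\overline p+(n+1)\,\Phi\Bigl(\frac{d_n}{n+1}\Bigr).$$

**Proof.** All three functions vanish on $A$. Let $C:=\{x:\overline p(x)=0\}$. Every row of a state in $C$ satisfies $q\overline p=0$, and is therefore concentrated on $C$. So on $C$ the target is never reached and $\underline h^{(n)}=n+1$, which gives the first claim. The recursions follow by substituting $q\overline p=\overline p(x)-r_x(q)$ into the two schemes. ∎

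**Lemma 3.** *For each $x\in L$, let $R_x\subseteq\mathcal T_x$ be non-empty. Then at least one of the following holds:*

1. *some $T\in\mathcal T$ has $T(x,\cdot)\in R_x$ for all $x\in L$, and $S_T^n\to0$;*
2. *some non-empty $U\subseteq L$ has $q(U)=1$ for all $x\in U$ and $q\in R_x$.*

*If $R_x=\mathcal T_x$ for all $x\in L$, then 2 is impossible.*

**Proof.** Start with $U=L$. As long as some $x\in U$ has a row $q\in R_x$ with $q(U)<1$, assign that row to $x$ and remove $x$ from $U$. If we get stuck, then 2 holds. Otherwise the assigned rows give every live state a path out of $L$, so 1 holds. Finally, a subset of $L$ that no row can leave would have $\overline p=0$. ∎

## 3. Penalisation and Ordering

In this section the sets of rows are arbitrary closed convex sets. We first reduce the rates of both schemes to a single family of fixed points, and then estimate these fixed points.

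### 3.1. A Penalised System

Suppose that each step taken in $L$ costs $\delta>0$, plus the regret of the row that is used. Call $u:L\to\mathbb R$ a *subsolution* if $u\le\delta+\Phi u$. Call it a *supersolution* if $u\ge0$ and $u\ge\delta+\Phi u$.

**Lemma 4.** *For every $\delta>0$, the system $u=\delta+\Phi u$ has a unique non-negative solution $u_\delta$. It lies above every subsolution and below every supersolution, and $u_\delta\ge\delta$. It is non-decreasing in $\delta$, and $D(\delta):=\|u_\delta\|$ tends to zero as $\delta\to0$.*

The next two propositions recover the excess and the errors from $u_\delta$.

**Proposition 5.** *For every $x\in L$, we have $d_n(x)\asymp n\,u_{1/n}(x)$.*

**Proposition 6.** *If $D(\delta)=O(\delta)$, then $\|e_n\|$ decays geometrically. If $D(\delta)\asymp\delta^\theta$ with $0<\theta<1$, then*
$$\|e_n\|\asymp n^{-\theta/(1-\theta)}\qquad\text{and}\qquad\|e_n^{\mathrm H}\|\asymp\Bigl(\frac{\log n}{n}\Bigr)^{\theta/(1-\theta)}.$$

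We can now say exactly when the schemes behave as they do for a precise chain.

**Theorem 7.** *The following statements are equivalent:*

1. *some $P\in\mathcal P^{\mathrm H}_{\mathcal T}$ has hitting probability $\overline p(x)$ in every state $x$;*
2. *$D(\delta)=O(\delta)$;*
3. *the sequence $d_n$ is bounded;*
4. *$\|e_n\|=O(\lambda^n)$ for some $\lambda<1$.*

**Proof.** Assume 1, and let $T$ be the transition matrix of $P$. Then $r_T=0$. Every live state can reach $A$ under $T$, so $h:=\sum_{t\ge0}S_T^t1$ is finite. Since $\delta h$ is a supersolution, 2 follows. Statements 2 and 3 are equivalent by Proposition 5 and the monotonicity of $u_\delta$. Statement 2 implies 4 by Proposition 6.

It remains to show that 4 fails if 1 does. Apply Lemma 3, with $R_x$ the set of rows of zero regret. In its first case, $\overline p$ would solve the linear system for the hitting probabilities of $T$ on $L$. That system has a unique solution, so 1 would hold. Hence there is a non-empty $U\subseteq L$ that no row of zero regret leaves.

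Fix $\eta\in(0,1)$. By compactness there is an $\varepsilon_0\in(0,c_0]$ such that $r_x(q)\ge\varepsilon_0$ whenever $x\in U$, $q\in\mathcal T_x$ and $q(U^c)\ge\eta$. Therefore
$$\Phi(\varepsilon\mathbb I_U)\ge(1-\eta)\varepsilon\mathbb I_U\qquad\text{for }0<\varepsilon\le\varepsilon_0.$$
Since $e_0\ge\varepsilon_0\mathbb I_U$, we get $\|e_n\|\ge\varepsilon_0(1-\eta)^n$ for all $n$. As $\eta$ is arbitrary, 4 fails. ∎

### 3.2. Ordering the States

The system for $u_\delta$ couples all live states. However, once the states are sorted by value, it becomes triangular in the gaps between consecutive values, up to a constant factor.

Let $\sigma=(x_1,\dots,x_k)$ be an ordering of $L$, and let $U_j:=\{x_1,\dots,x_j\}$. For $j=1,\dots,k$, define recursively
$$\gamma_j^\sigma(\delta):=\min_{i\le j}\ \inf_{\substack{q\in\mathcal T_{x_i}\\ q(U_j^c)>0}}\ \frac{\delta+r_{x_i}(q)+\sum_{l<i}\gamma_l^\sigma(\delta)\,q(U_l)}{q(U_j^c)}, \tag{2}$$
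where $\inf\emptyset=+\infty$. These numbers are finite by the last claim of Lemma 3, and they are at least $\delta$. Let
$$\Gamma_\delta(x):=\max_\sigma\sum_{j:\,x\in U_j}\gamma^\sigma_j(\delta).$$

**Proposition 8.** *For all $\delta>0$, we have $2^{-k}\,\Gamma_\delta\le u_\delta\le\Gamma_\delta$.*

**Proof.** Fix $\sigma$, and consider $u=\sum_jg_j\mathbb I_{U_j}$ with all $g_j\ge0$. For any row $q$,
$$u(x_i)-qu=\sum_{j\ge i}g_j\,q(U_j^c)-\sum_{l<i}g_l\,q(U_l).$$
So $u$ is a subsolution if and only if, for all $i$ and all $q\in\mathcal T_{x_i}$,
$$\sum_{j\ge i}g_j\,q(U_j^c)\ \le\ \delta+r_{x_i}(q)+\sum_{l<i}g_l\,q(U_l). \tag{3}$$
All terms in (3) are non-negative.

For the upper bound, choose $\sigma$ so that $u_\delta(x_1)\ge\dots\ge u_\delta(x_k)$. Then $u_\delta$ has the above form and satisfies (3). Keeping only the $j$th term on the left gives $g_j\le\gamma_j^\sigma$, by induction on $j$.

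For the lower bound, take any $\sigma$ and let $g_j:=2^{-j}\gamma_j^\sigma$. Write $R$ for the numerator in (2), which depends on $i$ and $q$ but not on $j$. Then $\gamma_j^\sigma q(U_j^c)\le R$ for every $j\ge i$. So the left side of (3) is at most $2^{-(i-1)}R$. This is at most the right side, because $2^{-(i-1)}\le2^{-l}$ for $0\le l<i$. Hence $u$ is a subsolution, and $u\le u_\delta$ by Lemma 4. ∎

Proposition 8 shows that no restriction on the exponents can hold for general convex sets. Consider one live state, an absorbing target and an absorbing trap. Let the live state move to the target with probability $s$ and to the trap with probability $t$, where $s\ge0$, $s^\nu\le t$ and $s+t\le1$, for a fixed real $\nu>1$. Then $\overline p=1$ in the live state, and
$$u_\delta\asymp\min_{s+t>0}\frac{\delta+t}{s+t}\asymp\delta^{1-1/\nu}.$$
By Proposition 5, the truncated lower hitting time grows like $n^{1/\nu}$.

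## 4. Characterisation of the Rates

We now turn to ellipsoidal sets. Section 4.1 restricts the possible exponents, and Section 4.2 shows that there are no further restrictions.

### 4.1. The Possible Exponents

Each step of (2) minimises a ratio of linear functions over one set of rows. For an ellipsoidal set this amounts to solving a quadratic equation, so one step can at most double the denominator of the exponents.

**Lemma 9.** *Let $K$ be a non-empty intersection of a polytope of probability mass functions with a solid ellipsoid. Let $b,f_1,\dots,f_m\in\mathbb R^{\mathcal X}$ be such that $qb\ge0$ and $qf_i\ge0$ for all $q\in K$, with $qb>0$ for some $q\in K$. Let $M$ be a positive integer, and let $\kappa_1,\dots,\kappa_m$ be non-negative integer multiples of $1/M$. Then*
$$t(\delta):=\inf_{q\in K:\ qb>0}\frac{\delta+\sum_i\delta^{\kappa_i}\,qf_i}{qb}$$
*satisfies $t(\delta)\asymp\delta^\kappa$ for some integer multiple $\kappa$ of $1/(2M)$.*

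**Theorem 10.** *Let $\mathcal T$ be ellipsoidal, with $k$ live states. For every live state $x$ there is a*
$$\theta_x\in\Bigl\{\frac1{2^k},\frac2{2^k},\dots,\frac{2^k}{2^k}\Bigr\}$$
*such that*
$$\underline h^{(n)}(x)-(n+1)\bigl(1-\overline p(x)\bigr)\asymp n^{1-\theta_x}.$$
*Moreover, with $\theta:=\min_{x\in L}\theta_x$, exactly one of the following holds:*

1. *$\theta=1$, some homogeneous chain attains $\overline p$ in every state, and $\|e_n\|$ decays geometrically;*
2. *$\theta\le1/2$, no homogeneous chain attains $\overline p$ in every state, and*
$$\|e_n\|\asymp n^{-\theta/(1-\theta)},\qquad\|e^{\mathrm H}_n\|\asymp\Bigl(\frac{\log n}{n}\Bigr)^{\theta/(1-\theta)}.$$

**Proof.** Fix an ordering $\sigma$. We show by induction on $j$ that $\gamma_j^\sigma(\delta)\asymp\delta^{\kappa_j^\sigma}$, where $\kappa_j^\sigma\in(0,1]$ is an integer multiple of $2^{-j}$.

All terms of the numerator in (2) are non-negative. Replacing each $\gamma_l^\sigma$ by $\delta^{\kappa_l^\sigma}$ therefore changes every infimum by a bounded factor only. Now apply Lemma 9 to each finite infimum, with $M=2^{j-1}$ and $b=\mathbb I_{U_j^c}$. Its functions $f_i$ are $\overline p(x_i)-\overline p$, with exponent $0$, and $\mathbb I_{U_l}$, with exponent $\kappa_l^\sigma$. Taking the minimum over $i$ gives $\gamma_j^\sigma\asymp\delta^{\kappa_j^\sigma}$, with $\kappa_j^\sigma$ a multiple of $2^{-j}$. We have $\kappa_j^\sigma\le1$ because $\gamma_j^\sigma\ge\delta$. We have $\kappa_j^\sigma>0$ because $\gamma_j^\sigma\le2^kD(\delta)\to0$. This completes the induction.

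By Proposition 8, $u_\delta(x)\asymp\delta^{\theta_x}$, where $\theta_x$ is the least $\kappa_j^\sigma$ over all $\sigma$ and $j$ with $x\in U_j$. The first claim now follows from Proposition 5. We also get $D(\delta)\asymp\delta^\theta$.

Suppose that $\theta<1$. Choose a $\sigma$ for which some $\kappa_j^\sigma<1$, and take the first such $j$. All earlier exponents equal one, so Lemma 9 applies at step $j$ with $M=1$. Hence $\kappa_j^\sigma$ is a multiple of $1/2$ in $(0,1)$, and so $\theta\le1/2$. The remaining claims follow from Theorem 7 and Proposition 6. ∎

### 4.2. Every Exponent Occurs

**Theorem 11.** *Let $k\ge1$ and $\vartheta\in\{1/2^k,2/2^k,\dots,1\}$. There is an ellipsoidal $\mathcal T$ on $k+2$ states, with one target state and $k$ live states, such that $\overline p=1$ on $L$ and $\theta_x=\vartheta$ for some $x\in L$. If $\vartheta\le1/2$ or $\vartheta=1$, then also $\theta=\vartheta$.*

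We describe the construction here and verify it in Appendix B. We can always add live states that jump straight to the target. These have $u_\delta=\delta$ and do not affect the other states. It therefore suffices to treat $\vartheta=m/2^k$ with $m<2^k$ odd.

The states are $x_1,\dots,x_k$, an absorbing target $x_{k+1}$, and an absorbing trap $\dagger$. From $x_j$, the process moves to $x_{j+1}$ with probability $s$, to a state $z_j$ with probability $t$, and to a state $y_j$ otherwise. The pair $(s,t)$ ranges over the half-disc
$$s\ge0,\qquad s^2+t^2\le t/2. \tag{4}$$
So progress with probability $s$ has to be paid for by a move to $z_j$ with probability of order $s^2$. If waiting costs $\delta^\alpha$ per visit and that move costs $\delta^\beta$, with $\beta\le\alpha$, then progress costs about $\delta^{(\alpha+\beta)/2}$. Each state thus averages two exponents, and we choose these averages so as to produce $\vartheta$.

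Put $\kappa_k:=\vartheta$. For $j=k,\dots,2$, use the last three rows of the following table to define $\kappa_{j-1}$, $y_j$ and $z_j$. The first row defines $y_1$ and $z_1$.

| case | $\kappa_{j-1}$ | $y_j$ | $z_j$ | $\alpha_j$ | $\beta_j$ |
|---|---|---|---|---|---|
| $j=1$ | | $x_1$ | $\dagger$ | $1$ | $0$ |
| $\kappa_j<1/2$ | $2\kappa_j$ | $x_{j-1}$ | $\dagger$ | $\kappa_{j-1}$ | $0$ |
| $1/2<\kappa_j<3/4$ | $2\kappa_j-1/2$ | $x_{j-1}$ | $x_1$ | $\kappa_{j-1}$ | $1/2$ |
| $\kappa_j\ge3/4$ | $2\kappa_j-1$ | $x_j$ | $x_{j-1}$ | $1$ | $\kappa_{j-1}$ |

Together, Theorems 10 and 11 give complete lists of exponents. The first few are shown below.

| $k$ | exponents $a$ with $d_n(x)\asymp n^{a}$ | exponents $a$ with $\lVert e_n\rVert\asymp n^{-a}$ |
|---|---|---|
| 1 | $0,\ 1/2$ | $1$ |
| 2 | $0,\ 1/4,\ 1/2,\ 3/4$ | $1/3,\ 1$ |
| 3 | $0,\ 1/8,\ 2/8,\dots,7/8$ | $1/7,\ 1/3,\ 3/5,\ 1$ |

We close with the worst case for a given number of states.

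**Corollary 12.** *For every ellipsoidal $\mathcal T$ on $N\ge3$ states,*
$$\|\overline p-\overline p^{(n)}\|=O\bigl(n^{-1/(2^{N-2}-1)}\bigr).$$
*For every $N\ge3$, this order is attained by some ellipsoidal $\mathcal T$.*

**Proof.** Suppose first that $\overline p>0$ in every state. Then $L^c=A$, and Lemma 3 gives a homogeneous chain that hits $A$ almost surely. So the convergence is geometric by Theorem 7. Otherwise $k\le N-2$, and the bound follows from Theorem 10. For sharpness, take $k=N-2$ and $\vartheta=2^{-k}$ in Theorem 11. ∎

## 5. Summary and Discussion

We have shown that the scheme for the upper hitting probability converges geometrically exactly when a homogeneous chain attains its limit. For ellipsoidal sets, we have listed all other rates of uniform convergence, and all growth rates of the excess of the truncated lower hitting time. The three types of imprecise Markov chain agree in the limit [10]. For ellipsoidal sets without attainment, homogeneous chains nevertheless approach that limit more slowly, by a logarithmic factor in time.

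The slow rates need curved boundaries. If every $\mathcal T_x$ is a polytope, then each finite infimum in (2) is attained at a vertex, so all exponents equal one by induction. In our examples the curvature comes from an ellipse that touches an edge of the simplex at a vertex. We do not claim that such tangencies are typical.

Two questions remain open. We have determined the order of the excess in each state, but that of the error $e_n$ only in the supremum norm. It would be interesting to know its order in each state as well. We also do not know whether the exponents remain dyadic when a set of rows may be an intersection of several ellipsoids. Proposition 8 holds for arbitrary convex sets, so that question reduces to extending Lemma 9.

## Appendix A. Proofs of Statements in Section 3

**Proof of Lemma 4.** We first compare a subsolution $u$ with a supersolution $v$. Choose $T$ with $\Phi v=r_T+S_Tv$. Iterating $v\ge\delta+S_Tv$ gives $\delta\sum_{t\ge0}S_T^t1\le v$, so $S_T^n\to0$. Since $u\le\delta+r_T+S_Tu$, we have
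$$u-v\le S_T(u-v)\le S_T^n(u-v)\to0.$$
Hence $u\le v$. This also gives uniqueness.

For existence, use Lemma 3 to find a $T$ for which $h:=\sum_{t\ge0}S_T^t1$ is finite. Since $r_T\le1$, the function $(1+\delta)h$ is a supersolution. The iterates of $u\mapsto\delta+\Phi u$, started at zero, are therefore non-decreasing and bounded. Their limit $u_\delta\ge\delta$ is a solution. It is non-decreasing in $\delta$, because $u_\delta$ is a subsolution for every larger penalty.

As $\delta\to0$, the functions $u_\delta$ decrease to some $u_0\ge0$ with $\Phi u_0=u_0$. Choose $\lambda\in(0,1]$ such that $\lambda u_0\le e_0$. By (1) we have $\Phi(\lambda u_0)\ge\lambda u_0$, so $\lambda u_0\le\Phi^ne_0=e_n\to0$. Hence $u_0=0$. ∎

**Proof of Proposition 5.** For $m\ge1$, write
$$[\Phi_mv](x):=\min_{q\in\mathcal T_x}\bigl(m\,r_x(q)+qv\bigr),\qquad v_m:=m\,u_{1/m}.$$
Then $v_m=1+\Phi_mv_m$ and $d_{n+1}=\overline p+\Phi_{n+1}d_n$. The operators $\Phi_m$ are non-decreasing in $m$. So $v_m/(m+1)$ is a subsolution for $\delta=1/(m+1)$, which gives $v_m\le v_{m+1}$.

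We have $d_0\le1\le v_1$. If $d_n\le v_{n+1}$, then
$$d_{n+1}\le1+\Phi_{n+1}v_{n+1}=v_{n+1}\le v_{n+2}.$$
By induction, $d_n\le v_{n+1}\le(n+1)u_{1/n}$ for all $n\ge1$.

For the lower bound, let $m:=\lfloor n/2\rfloor\ge1$ and $V:=\|v_m\|\ge1$. Suppose that $t\ge m$ and $d_t\ge\lambda v_m$, with $0\le\lambda\le c_0$. Then
$$d_{t+1}\ge c_0+\Phi_m(\lambda v_m)\ge c_0+\lambda(v_m-1)\ge\Bigl(\lambda+\frac{c_0-\lambda}{V}\Bigr)v_m .$$
So each step multiplies $c_0-\lambda$ by $1-1/V$. We start at $t=m$ with $\lambda=0$, which is allowed because $d_m\ge0$. After $n-m\ge m$ steps, we obtain
$$d_n\ge c_0\bigl(1-e^{-m/V}\bigr)v_m .$$
Now $m/V=1/D(1/m)\to\infty$ and $v_m\ge m\,u_{1/n}$. Hence $d_n\ge\frac{c_0}{2}\lfloor n/2\rfloor\,u_{1/n}$ for all large $n$. ∎

**Proof of Proposition 6.**

*Upper bound on $e_n$.* Suppose that $D(\delta)=O(\delta^\theta)$, with $0<\theta\le1$. Let
$$\delta_n:=\|e_n-e_{n+1}\|\le1,\qquad E_n:=\sum_{x\in L}e_n(x).$$
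If some $\delta_n$ is zero, then the sequence is constant from $n$ on, hence zero, and there is nothing to prove. Otherwise $e_n$ is a subsolution for the penalty $\delta_n$, so $E_n\le kD(\delta_n)$. Since the sequence $e_n$ is non-increasing, there is a $c>0$ such that
$$E_n-E_{n+1}\ge\delta_n\ge cE_n^{1/\theta}.$$
For $\theta=1$ this gives geometric decay. For $\theta<1$, put $\beta:=(1-\theta)/\theta$. By convexity,
$$E_{n+1}^{-\beta}-E_n^{-\beta}\ge\beta E_n^{-\beta-1}(E_n-E_{n+1})\ge\beta c,$$
and so $E_n=O(n^{-1/\beta})$.

From now on, suppose that $c_1\delta^\theta\le D(\delta)\le c_2\delta^\theta$ for small $\delta$, with $0<\theta<1$. We only use values of $\delta$ that are small enough for this to hold, and for $u_\delta\le\overline p$.

*Lower bound on $e_n$.* By monotonicity and (1),
$$e_n=\Phi^ne_0\ge\Phi^nu_\delta\ge u_\delta-n\delta .$$
Choose $\delta$ with $\delta^{1-\theta}=c_1/(2n)$. Then $\|e_n\|\ge c_1\delta^\theta-n\delta=n\delta\asymp n^{-\theta/(1-\theta)}$.

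*Upper bound on $e_n^{\mathrm H}$.* Let $P_T$ be a homogeneous chain with transition matrix $T\in\mathcal T$. The recursion for $e_n$ in Lemma 2, with the rows fixed to those of $T$, gives
$$f^T_n:=\overline p-P_T(H_A\le n\mid X_0=\cdot\,)=\sum_{t<n}S_T^tr_T+S_T^n\overline p\qquad\text{on }L. \tag{5}$$
Note that $e_n^{\mathrm H}(x)=\inf_Tf_n^T(x)$.

Choose $\delta$ with $\delta^{1-\theta}=\eta\log n/n$, for a constant $\eta>0$ to be fixed, and write $D:=D(\delta)$. Then $D\asymp(\log n/n)^{\theta/(1-\theta)}$.

Take $T$ with $u_\delta=\delta+r_T+S_Tu_\delta$. Then $\sum_tS_T^tr_T\le u_\delta\le D$. Moreover, $S_Tu_\delta\le(1-\delta/D)u_\delta$ and $\overline p\le u_\delta/\delta$. So for large $n$,
$$f_n^T\le D+\frac D\delta\,e^{-n\delta/D}\le D+n^{1-\eta/c_2}.$$
If $\eta$ is large enough, the last term is $o(D)$.

*Lower bound on $e_n^{\mathrm H}$.* Define $\delta$ and $D$ in the same way, but now with $\eta$ so small that $4k\eta/c_1<\theta/(1-\theta)$. Choose $x$ with $u_\delta(x)=D$, and let $T\in\mathcal T$ be arbitrary. Start $P_T$ in $x$, and let $\rho$ be the first time that it is outside $L$.

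Iterate $u_\delta\le\delta+r_T+S_Tu_\delta$ a total of $n$ times, and use $u_\delta\le\overline p$ and (5). This gives
$$D\le\delta\,\mathbb E[\min\{\rho,n\}]+f_n^T(x).$$
Suppose that $f_n^T(x)<D/2$. Then $\mathbb E[\min\{\rho,n\}]\ge D/(2\delta)$.

For $y\in L$, let $N_y$ be the number of visits to $y$ before time $\rho$. Since $\rho=\sum_yN_y$, there is a $y$ with
$$\mathbb E[\min\{N_y,n\}]\ \ge\ a:=\frac{D}{2k\delta}\ \ge\ \frac{c_1n}{2k\eta\log n}.$$
By the Markov property, $P_T(N_y>t)=\pi\lambda^t$ for some $\pi,\lambda\in[0,1]$. Hence $\pi\sum_{t<n}\lambda^t\ge a$, which forces $\pi\ge a/n$ and $1-\lambda\le1/a$. For large $n$ we have $a\ge2$, and therefore
$$P_T(\rho>n)\ge\pi\lambda^n\ge\frac an\,e^{-2n/a}\ge\frac{c_1}{2k\eta\log n}\,n^{-4k\eta/c_1}\ge D .$$
The last step uses the choice of $\eta$, and how large $n$ must be does not depend on $T$. By (5), $f_n^T(x)\ge c_0P_T(\rho>n)\ge c_0D$.

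So for large $n$, every $T$ satisfies $f_n^T(x)\ge\min\{1/2,c_0\}\,D$. This is the required bound. ∎

## Appendix B. Proofs of Statements in Section 4

**Proof of Lemma 9.** Write $K=\Pi\cap E$, with $\Pi$ the polytope and $E$ the ellipsoid. Let $\ell_\delta:=\delta+\sum_i\delta^{\kappa_i}f_i$, whose entries are polynomials in $\delta^{1/M}$.

Fix $\delta$ and write $t:=t(\delta)$. Since $q\ell_\delta\ge\delta$ on the compact set $K$, we have $t>0$, and the infimum is attained at some $q^*$ with $q^*b>0$. The linear function $q\mapsto q(\ell_\delta-tb)$ is non-negative on $K$ and vanishes at $q^*$.

Let $F$ be the affine hull of the smallest face of $\Pi$ that contains $q^*$. A neighbourhood of $q^*$ in $F$ lies in $\Pi$. By convexity, $q^*$ therefore minimises this linear function over all of $F\cap E$.

The set $F\cap E$ is a point or an ellipsoid. So it equals $\{c_F+R_Fv:\|v\|_2\le1\}$, for a vector $c_F$ and a matrix $R_F$ that depend only on $F$. For real $s$, put
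$$\psi(s):=\min_{q\in F\cap E}q(\ell_\delta-sb)=c_F(\ell_\delta-sb)-\|R_F^\top(\ell_\delta-sb)\|_2 .$$
Then $\psi(t)=0$. We distinguish two cases.

*Case 1: $R_F^\top(\ell_\delta-tb)=0$.* Then $q(\ell_\delta-tb)=0$ for all $q\in F\cap E$. Fix a point $q_F\in F\cap E$ with $q_Fb\ne0$, depending only on $F$. Such a point exists because $q^*b>0$. Now $t$ is a root of the non-zero polynomial $s\mapsto(q_Fb)s-q_F\ell_\delta$.

*Case 2: $R_F^\top(\ell_\delta-tb)\ne0$.* Then $t$ is a root of
$$\bigl(c_F(\ell_\delta-sb)\bigr)^2-\|R_F^\top(\ell_\delta-sb)\|_2^2=\psi(s)\Bigl(\psi(s)+2\|R_F^\top(\ell_\delta-sb)\|_2\Bigr).$$
The left side is a polynomial in $s$ of degree at most two. It is not the zero polynomial. Indeed, for $s$ slightly larger than $t$, we have $\psi(s)\le q^*(\ell_\delta-sb)<0$, while the second factor is positive by continuity.

There are finitely many faces. So there is a finite list of triples $(a_0,a_1,a_2)$ of polynomials in $\delta^{1/M}$ with the following property. For every $\delta$, some triple that does not vanish at $\delta$ satisfies
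$$a_0+a_1t(\delta)+a_2t(\delta)^2=0 .$$
Since $t(\delta)>0$, at least two of these three terms are non-zero. In absolute value, the largest is at most twice the second largest. Hence $t(\delta)^{j-i}$ is within a factor two of $|a_i/a_j|$, for some $0\le i<j\le2$.

Every non-zero polynomial in $\delta^{1/M}$ has absolute value $\asymp\delta^{\mu}$, for an integer multiple $\mu$ of $1/M$. So there are a constant $C$ and a finite set $\mathcal K$ of integer multiples of $1/(2M)$ such that, for all small $\delta$,
$$t(\delta)\in\bigcup_{\kappa\in\mathcal K}\bigl[C^{-1}\delta^\kappa,\,C\delta^\kappa\bigr].$$
For small $\delta$, these intervals are pairwise disjoint.

Finally, $t$ is continuous. All terms of its numerator are non-negative, so multiplying $\delta$ by a factor close to one changes every ratio by a factor uniformly close to one. Hence $t(\delta)$ stays in the interval of one fixed $\kappa$ for all small $\delta$. ∎

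**Proof of Theorem 11.** We use the construction of Section 4.2.

*The exponents.* By downward induction, $\kappa_j\in(0,1)$ has denominator exactly $2^j$. In particular, $\kappa_j\neq1/2$ for $j\ge2$, the case $1/2<\kappa_j<3/4$ only arises for $j\ge3$, and $\kappa_1=1/2$. So the construction is well defined, and the states $x_{j+1}$, $y_j$ and $z_j$ are distinct. Every row of the table satisfies
$$\beta_j\le\alpha_j\qquad\text{and}\qquad\kappa_j=(\alpha_j+\beta_j)/2 .$$
If $\kappa_j\ge1/2$, then $\kappa_l\ge1/2$ for all $l\le j$. If $\kappa_j<1/2$, then $\kappa_{j-1}>\kappa_j$. Therefore $\min_j\kappa_j=\min\{\vartheta,1/2\}$.

*The rows.* On the half-disc (4) we have $s\le1/4$ and $t\le1/2$, so the rows are probability mass functions. They satisfy
$$1-s-t\ge1/4\qquad\text{and}\qquad t\ge2s^2 .$$
Also, $(s,4s^2)$ belongs to (4) for every $s\in[0,1/4]$. The set of rows of $x_j$ is the intersection of the face of the simplex spanned by $\{x_{j+1},y_j,z_j\}$ with the solid ellipsoid
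$$q(x_{j+1})^2+\bigl(q(z_j)-\tfrac14\bigr)^2+\sum_{w\notin\{x_{j+1},y_j,z_j\}}q(w)^2+\Bigl(\sum_wq(w)-1\Bigr)^2\le\tfrac1{16}.$$
The two absorbing states have a single row each. So $\mathcal T$ is ellipsoidal.

*The upper hitting probability.* Among the minimisers of $\overline p$ on $\{x_1,\dots,x_k\}$, let $x_j$ have the largest index. Then $\overline p(y_j)\ge\overline p(x_j)$. Applying $q\overline p\le\overline p(x_j)$ to the row $(s,4s^2)$ gives
$$s\bigl(\overline p(x_{j+1})-\overline p(x_j)\bigr)\le4s^2 .$$
Letting $s\to0$ shows that $\overline p(x_{j+1})\le\overline p(x_j)$. By the choice of $j$, this forces $j=k$, and the minimum is one. So $L=\{x_1,\dots,x_k\}$ and $\overline p=1$ on $L$. The regret of a row $q$ is therefore $q(\dagger)$.

*The penalised system.* For positive constants $C_1,\dots,C_k$, consider
$$u(x_j):=\sum_{l\ge j}C_l\,\delta^{\kappa_l}.$$
For the row $q$ of $x_j$ with parameters $(s,t)$,
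$$\delta+r_{x_j}(q)+qu-u(x_j)=\delta+(1-s-t)Y_j+tZ_j-s\,C_j\delta^{\kappa_j}. \tag{6}$$
Here $Y_j:=u(y_j)-u(x_j)\ge0$. If $z_j\ne\dagger$, then $Z_j:=u(z_j)-u(x_j)$, and otherwise $Z_j:=1-u(x_j)$.

We claim that
$$\delta+Y_j\asymp\delta^{\alpha_j}\qquad\text{and}\qquad Z_j\asymp\delta^{\beta_j},$$
with constants that depend only on $C_1,\dots,C_{j-1}$. This can be read off from the table. If $z_j=\dagger$, then $Z_j\in[1/2,1]$ for small $\delta$. If $1/2<\kappa_j<3/4$, then $Z_j=\sum_{l<j}C_l\delta^{\kappa_l}\asymp\delta^{1/2}$, because $\min_{l<j}\kappa_l=\kappa_1=1/2$. In all other cases, $Y_j$ and $Z_j$ are either zero or equal to $C_{j-1}\delta^{\kappa_{j-1}}$.

For every row, the first three terms on the right of (6) add up to at least
$$c\bigl(\delta^{\alpha_j}+s^2\delta^{\beta_j}\bigr)\ge2c\,s\,\delta^{\kappa_j},$$
where $c>0$ depends only on $C_1,\dots,C_{j-1}$. If we choose $C_1,C_2,\dots$ successively small enough, then (6) is non-negative for all rows. So $u$ is a subsolution for small $\delta$.

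Now take the row with $s=\frac14\delta^{(\alpha_j-\beta_j)/2}$ and $t=4s^2$. The first three terms add up to at most $C\delta^{\alpha_j}$, where $C$ depends only on $C_1,\dots,C_{j-1}$. The last term equals $-\frac14C_j\delta^{\alpha_j}$. If we choose $C_1,C_2,\dots$ successively large enough, then (6) is non-positive for this row. So $u$ is a supersolution for small $\delta$.

By Lemma 4, $u_\delta(x_j)\asymp\sum_{l\ge j}\delta^{\kappa_l}$. Hence $\theta_{x_k}=\kappa_k=\vartheta$ and $\theta=\min_j\kappa_j=\min\{\vartheta,1/2\}$. ∎

## References

[1] J. Bather. Optimal decision procedures for finite Markov chains. Part I: Examples. *Advances in Applied Probability* 5, 1973.

[2] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[3] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16, 1991.

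[4] T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research* 1, 1976.

[5] J. Bolte, S. Gaubert and G. Vigeral. Definable zero-sum stochastic games. *Mathematics of Operations Research* 40, 2015.

[6] G. de Cooman, F. Hermans and E. Quaeghebeur. Imprecise Markov chains and their limit behavior. *Probability in the Engineering and Informational Sciences* 23, 2009.

[7] H. Gimbert and F. Horn. Solving simple stochastic games with few random vertices. *Logical Methods in Computer Science* 5, 2009.

[8] K. A. Hansen, R. Ibsen-Jensen and P. B. Miltersen. The complexity of solving reachability games using value and strategy iteration. *Theory of Computing Systems* 55, 2014.

[9] T. Krak. Computing expected hitting times for imprecise Markov chains. arXiv:2104.10188, 2021.

[10] T. Krak, N. T'Joens and J. De Bock. Hitting times and probabilities for imprecise Markov chains. *Proceedings of ISIPTA 2019*, PMLR 103. arXiv:1905.08781.

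[11] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53, 2005.

[12] M. Sangalli, E. Quaeghebeur and T. Krak. Computing lower and upper hitting probabilities for imprecise Markov chains. *International Journal of Approximate Reasoning*, 2026. arXiv:2512.16696.

[13] M. Sangalli, E. Quaeghebeur and T. Krak. Relation between hitting times and probabilities for imprecise Markov chains. arXiv:2603.16675, 2026.

[14] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* 10, 2000.

[15] T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization* 31, 1994.
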